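# Rank-based U-statistics of Every Order for High Dimensional Mean Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Feng (2024) combined the sum and the maximum of coordinatewise Wilcoxon statistics and asked for a rank-based family of U-statistics. We build such a family from elementary symmetric polynomials of signed ranks. We prove that it obeys a central limit theorem as the dimension $p$ grows, uniformly in the order, the sample size $n$, the scores and the margins. Every order is asymptotically independent of the maximum. The limiting variance is given by an entropy formula and can be much smaller than the true variance. For diverging orders the limit does not depend on the copula, and neither stationarity nor mixing is needed: it suffices that maximal correlations stay away from one. The orders with a standard normal limit, combined with the maximum, attain sharp sparse detection boundaries when $\log p=o(n)$ and when $\log p$ is proportional to $n$. We also give a two sample test.

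*Keywords:* Asymptotic independence, Detection boundary, High dimensional test, Rank-based U-statistic.

## 1 Introduction

Deciding whether a high dimensional location vector vanishes, or whether two such vectors agree, is a routine task in genomics and economics. Hotelling's test is unavailable once $p$ exceeds $n$, and its substitutes fall into two groups. Sum-type tests (Bai and Saranadasa, 1996; Chen and Qin, 2010) accumulate many small shifts. Max-type tests (Cai et al., 2014) look for a few large ones.

Because the sparsity is unknown, Xu et al. (2016) and Feng et al. (2022) combine statistics of both kinds. He et al. (2021) constructed an unbiased estimator of $\sum_j\mu_j^a$ for each order $a$, and showed that finitely many fixed orders and the maximum are asymptotically independent. Sparser signals call for higher orders, so it matters what happens when $a$ grows. Their Remark 2.3, stated for covariance testing with independent coordinates, allows orders up to a small power of $\log n$ and $\log p$. Shu and Zhu (2026) obtain a bootstrap approximation for sub-Gaussian data and $a=O(\log n/\log\log n)$, which also covers strong dependence. The robust families of Zhang et al. (2025) and Zhao et al. (2026) use fixed orders.

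Coordinatewise ranks remove moment conditions. Ouyang et al. (2022) studied the sum of squared Wilcoxon statistics. Zhang and Feng (2024) added the maximum, appealing to Hsing (1995) for independence, and left open the construction of a rank-based analogue of the family of He et al. We construct this family and determine the one sample null distribution at **every order $1\le a\le n$, with no relation imposed between $n$ and $p$**. This uniformity fails for the same polynomials of raw data. We then find which sparse signals the family detects, including the regime $p>2^n$, where the maximum cannot reject.

Several ingredients have precedents. The arcsine profile of squared Hermite functions is classical (Szegő, 1975). Transitions caused by values too rare to be observed are known for sums of real and complex random exponentials (Ben Arous et al., 2005; Kabluchko and Klimovsky, 2014). Our lower bounds are standard sparse mixture calculations (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). Mukherjee et al. (2015) treat binary data, and Stoepker et al. (2023) study a rank-based higher criticism.

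Section 2 states the results, Section 3 evaluates the formulas, and Section 4 concludes. All proofs are in the Appendix.

## 2 High dimensional mean test

Throughout, $p\ge3$, $L=\log p$ and $g=\lceil p^{1/6}\rceil$. Let $D(x\|y)$ be the Kullback–Leibler divergence between the laws on $\{-1,1\}$ with means $x$ and $y$, and put
$$D(x)=D(x\|0)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x).$$

### 2.1 One sample test

Let $X_i=\mu+\varepsilon_i\in\mathbb R^p$, $1\le i\le n$, be the independent rows of the data matrix. Each $\varepsilon_i$ has continuous margins and the same law as $-\varepsilon_i$. We test
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0.$$
Fix positive scores $w_1,\dots,w_n$ with $\sum w_i^2=1$. Wilcoxon scores are $w_i\propto i$, and sign scores are $w_i=n^{-1/2}$. Let $R_{ij}$ be the rank of $|X_{ij}|$ in column $j$, and put $W_{ij}=w_{R_{ij}}\operatorname{sgn}X_{ij}$. With $e_a$ the elementary symmetric polynomial of degree $a$, define
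$$h_{aj}=\frac{e_a(W_{1j},\dots,W_{nj})}{c_a},\qquad c_a^2=e_a(w_1^2,\dots,w_n^2),\qquad T_a=\frac1{\sqrt p}\sum_{j=1}^ph_{aj}.\tag{2.1}$$
Write $V_j=h_{1j}$, $M=\max_j|V_j|$ and $\sigma_a^2=\operatorname{Var}_{H_0}T_a$.

For Wilcoxon scores, $M$ is the statistic of Zhang and Feng, and $T_2$ is an affine function of the statistic of Ouyang et al. For sign scores and identically distributed rows, a multiple of $T_a$ is unbiased for $\sum_j(E\operatorname{sgn}X_{1j})^a$. All orders up to $A$ are obtained in $O(npA)$ operations after ranking, by expanding
$$G_j(z)=\prod_{i=1}^n(1+zW_{ij})=\sum_{a=0}^nc_ah_{aj}z^a.\tag{2.2}$$

Let $\rho(l)$ be the supremum of the correlation between a function of $(X_{ij})_{j\in I}$ and a function of $(X_{ij})_{j\in I'}$. The supremum runs over all rows $i$ and all sets $I,I'$ at distance at least $l$.

**Assumption 2.1.** $\rho(1)\le\rho_0$ for a constant $\rho_0<1$.

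This assumption does not involve the ordering of the coordinates. It holds for every Gaussian copula whose correlation matrix has bounded condition number. For Gaussian AR(1) rows, $\rho(l)$ also decays geometrically.

For $a<n$, choose $t>0$ so that the numbers $\gamma_i=t^2w_i^2/(1+t^2w_i^2)$ sum to $a$. Set
$$K_a(x)=\sum_{i=1}^nD\Big(2x\sqrt{\gamma_i(1-\gamma_i)}\Big),\qquad 0\le x\le1,$$
and set $K_n=0$. Finally, let
$$x_a=\max\{x\in[0,1]:K_a(x)\le L\},\qquad s_a^2=\frac2\pi\arcsin x_a.\tag{2.3}$$

**Theorem 2.1.** *Suppose that $H_0$ and Assumption 2.1 hold.*

*(i) There are a universal $c>0$ and a constant $C=C(\rho_0)$ such that, for all $n$, $p$, all scores and all $1\le a\le n$,*
$$\sup_{x,y}\big|P(T_a\le\sigma_as_ax,\ M\le y)-\Phi(x)P(M\le y)\big|\le C\{L^{-c}+\rho(g)^{ca}\}.$$
*Moreover, $|\sigma_a^2-1|\le C\rho_0^a$.*

*(ii) Let $p\to\infty$ with $x_a<1$ and $s_a^2\to s^2$. For fixed $l\ge1$, the pair $(T_a,T_{a+2l})/s_a$ has a centered normal limit with unit variances and correlation $(-1)^l\sin(\pi ls^2)/(\pi ls^2)$, read as $(-1)^l$ when $s=0$.*

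If $\rho(g)\to0$, at any rate, the bound in (i) tends to zero uniformly over all orders and sample sizes. If $a,p\to\infty$, Assumption 2.1 alone gives $T_a/s_a\to N(0,1)$, and the normalization involves nothing unknown.

The two-point logarithmic Sobolev inequality (Gross, 1975) says $D(2\sqrt{\gamma(1-\gamma)})\le2\gamma$. Hence $K_a(1)\le2a$, and $s_a=1$ whenever $a\le L/2$. If $p\ge2^n$, then $s_a=1$ at all orders. For Wilcoxon or sign scores we have $\max_i\gamma_i\le8a/n$. Therefore $a=o(n)$ gives $K_a(x)\sim2ax^2$ and
$$s_a^2\sim\frac2\pi\arcsin\min\Big\{1,\sqrt{\frac{\log p}{2a}}\Big\}.\tag{2.4}$$

No such uniform theorem holds for raw data. With independent normal entries and $a=n$, each summand is a product of $n$ normal variables. If $n$ grows fast enough relative to $p$, one column dominates, the logarithm of its modulus has diverging spread, and there is no normal limit.

To build a test we use the orders with $s_a=1$, leaving a small margin.

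**Assumption 2.2.** As $p\to\infty$, $\mathcal A$ is a nonempty set of at most $L^2$ orders such that

- (a) $K_a(1)\le L-L^{2/3}$ for all $a\in\mathcal A$;
- (b) $\rho(g)^{\min\mathcal A}=O(L^{-k})$ for every $k$.

Part (b) holds if $\rho(l)$ decays polynomially. It also holds under Assumption 2.1 alone if $\min\mathcal A\ge\sqrt L$.

Cut the coordinates into consecutive blocks of length $g^2$, the last possibly shorter, and write $j\sim k$ when $j$ and $k$ share a block. Estimate $\sigma_a^2$ by
$$\hat\sigma_a^2=\frac1p\sum_{j\sim k}\frac{e_a(W_{1j}W_{1k},\dots,W_{nj}W_{nk})}{c_a^2}.\tag{2.5}$$

**Theorem 2.2.** *Under $H_0$ and Assumptions 2.1 and 2.2,*
$$\sup_{z\in\mathbb R^{\mathcal A},\,y}\Big|P(T_a/\hat\sigma_a\le z_a\text{ for all }a\in\mathcal A,\ M\le y)-P(M\le y)\prod_{a\in\mathcal A}\Phi(z_a)\Big|\to0.$$
*If $\min\mathcal A\ge\sqrt L$, one may replace $\hat\sigma_a$ by $1$.*

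The rows need not be identically distributed. Conditioning on the random scales therefore extends Theorem 2.2 to multivariate $t$ rows whose Gaussian factor satisfies the assumptions.

Let $\alpha_0=1-\sqrt{1-\alpha}$. Let $y_p$ be the smallest $y$ with $pP_{H_0}(|V_1|>y)\le\alpha_0$, and define $z_p$ by $\Phi(z_p)^{|\mathcal A|}=1-\alpha_0$. The combination test rejects when
$$M>y_p\qquad\text{or}\qquad\max_{a\in\mathcal A}T_a/\hat\sigma_a>z_p.\tag{2.6}$$
By Theorem 2.2 its size is at most $\alpha+o(1)$.

We now turn to power. Let $\mu$ have $\lfloor p^{1-\beta}\rfloor$ nonzero entries, with $1/2<\beta<1$ and arbitrary positions and signs. First take identically distributed rows whose noise coordinates have a fixed square-integrable density $f$. Rescaling coordinates does not affect the test. Suppose each nonzero entry satisfies
$$12n\Big(\int f^2\Big)^2\mu_j^2=2r\log p\tag{2.7}$$
for a fixed $r>0$. Put $r_{\max}(\beta)=(1-\sqrt{1-\beta})^2$, and for $0<\kappa\le1/2$ put
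$$r_\kappa(\beta)=\begin{cases}\beta-\frac12,&\beta\le\frac{1+\kappa}2,\\[2pt] \min\big\{\frac\kappa2e^{(2\beta-1)/\kappa-1},\ r_{\max}(\beta)\big\},&\frac{1+\kappa}2<\beta<\frac34,\\[2pt] r_{\max}(\beta),&\beta\ge\frac34.\end{cases}$$
Set $r_0=r_{\max}$. The curve $r_{1/2}$ is the Ingster–Donoho–Jin boundary.

**Theorem 2.3.** *Use Wilcoxon scores, and assume (2.7), $L=o(n)$ and Assumptions 2.1 and 2.2. Let $\mathcal A$ consist of the even integers in $[a_0,A]$, where $a_0=o(L)$ and $A/L\to\kappa\in[0,1/2]$.*

*(i) If $r>r_\kappa(\beta)$, the power of (2.6) tends to one.*

*(ii) If $r<r_\kappa(\beta)$, its power is at most $\alpha+o(1)$.*

*(iii) If the noise coordinates are independent and logistic and $r<r_{1/2}(\beta)$, every level $\alpha$ test has power at most $\alpha+o(1)$ for some support.*

The choice $A=(L-L^{2/3})/2$ satisfies Assumption 2.2(a) and gives $\kappa=1/2$. Every smaller $\kappa$ loses some detectable signals. The pair $(T_2,M)$ used by Zhang and Feng corresponds to $\kappa=0$.

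Next let $L/n\to\lambda\in(0,\infty)$, and drop all assumptions on densities. Measure the signal by a quantile: suppose that $P(|\varepsilon_{ij}|<|\mu_j|)=\delta\in(0,1)$ whenever $\mu_j\ne0$. Put $\delta_*=2\delta/(1+\delta^2)$ and
$$Q=\begin{cases}\log(1+\delta^2)-(2\beta-1)\lambda,&D(\delta_*)<\lambda,\\ (1-\beta)\lambda-\min\{D(x\|\delta):D(x)\ge\lambda\},&D(\delta_*)\ge\lambda.\end{cases}$$

**Theorem 2.4.** *Use sign scores, suppose Assumption 2.1 holds, and let $\mathcal A$ consist of all even $a\in[\sqrt L,n/2]$ with $K_a(1)\le L-L^{2/3}$.*

*(i) If $Q>0$, the power of (2.6) tends to one.*

*(ii) If $Q<0$, every test with level $\alpha$ for all independent symmetric coordinates has power at most $\alpha+o(1)$ against some such alternative with independent coordinates.*

When $\lambda>\log2$, the maximum never exceeds $y_p$ for large $p$. Orders $a=o(n)$ do not help, since $|h_{aj}|\le\binom na^{1/2}=p^{o(1)}$ and the signal moves $T_a$ by at most $p^{1/2-\beta+o(1)}$. Orders proportional to $n$ are then necessary.

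### 2.2 Two sample test

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from $F(\cdot-\mu_1)$ and $F(\cdot-\mu_2)$. The margins of $F$ are continuous and need not be symmetric. We test whether $\mu=\mu_1-\mu_2$ vanishes. Put $N=n+m$ and $\nu=nm/N$.

In column $j$, replace each pooled rank $R$ by $\{R-(N+1)/2\}/\sqrt{N(N+1)/12}$. Call the resulting scores $x_1,\dots,x_n$ and $y_1,\dots,y_m$. Applying the two sample kernel of He et al. (2021) to them gives
$$U_{aj}=\frac1{(n)_a(m)_a}\sum\prod_{l=1}^a(x_{i_l}-y_{k_l}).\tag{2.8}$$
Here $(n)_a$ is the falling factorial, and the sum runs over distinct $i_1,\dots,i_a$ and distinct $k_1,\dots,k_a$.

Set $h_{aj}=U_{aj}/(E_{H_0}U_{aj}^2)^{1/2}$, and define $T_a,V_j,M$ as before. Then $V_j$ is the standardized Wilcoxon–Mann–Whitney statistic. In (2.5), replace each summand by the average of $h_{aj}h_{ak}$ over all permutations of the $N$ rows.

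**Theorem 2.5.** *Suppose that $n/m$ is bounded away from $0$ and $\infty$, that $L=o(N)$, and that Assumptions 2.1 and 2.2(b) hold. If $\limsup(\max\mathcal A)/L<1/2$, the conclusion of Theorem 2.2 holds under $H_0$. Theorem 2.3(i) and (ii) hold for $\kappa<1/2$, with $\nu$ in place of $n$ in (2.7).*

## 3 Numerical illustration

The following tables evaluate the limiting formulas; they are not simulations. Table 1 shows the effect of normalizing a high order by its true standard deviation.

**Table 1.** The variance (2.4), and the limiting size of the nominal 5% test based on $T_a/\sigma_a$.

| $a/\log p$ | $\le0.5$ | 0.6 | 1 | 2 |
|---|---|---|---|---|
| $s_a^2$ | 1 | 0.732 | 0.500 | 0.333 |
| size | 0.050 | 0.027 | 0.010 | 0.002 |

By (2.7), the entries of Table 2 are proportional to the sample size needed for detection. At $\beta=0.55$ the max-sum pair needs more than twice as many observations as the full family. This ratio diverges as $\beta\downarrow1/2$.

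**Table 2.** The boundary $r_\kappa(\beta)$.

| $\beta$ | 0.55 | 0.60 | 0.65 | 0.70 |
|---|---|---|---|---|
| $\kappa=0$ | 0.108 | 0.135 | 0.167 | 0.205 |
| $\kappa=1/4$ | 0.050 | 0.100 | 0.153 | 0.205 |
| $\kappa=1/2$ | 0.050 | 0.100 | 0.150 | 0.200 |

## 4 Conclusion

Elementary symmetric polynomials of signed ranks are asymptotically normal and independent of the maximum at every order. One inequality, $K_a(1)\le\log p$, marks the orders that keep their full variance, and in both regimes studied these orders and the maximum suffice for sharp detection. Our two sample theorem covers only orders below this threshold. Higher two sample orders, strong factor dependence and the best exponent $c$ in Theorem 2.1 remain open.

## Appendix

Constants $c,C>0$ may change from line to line. A function of the data has *degree at least $k$* if its conditional expectation given any set of fewer than $k$ rows vanishes. Degree at least one means centered.

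### Appendix A: Proof of Theorem 2.1

Under $H_0$, changing the sign of a row preserves the ranks and the law of the data. Hence
$$h_{aj}\text{ has degree at least }a,\qquad Eh_{aj}h_{a'k}=0\quad(a\ne a').\tag{A.1}$$
The signs $\xi_1,\dots,\xi_n$ of a column, listed in order of rank, are independent and uniform. So $h_{0j}=1,h_{1j},\dots,h_{nj}$ are orthonormal, and their joint law does not depend on $j$.

#### Two lemmas

**Lemma A.1.** *Suppose Assumption 2.1 holds.*

*(a) Let $F,F'$ be functions of two sets of columns at distance at least $l$. If $F$ has degree at least $k\ge1$, then $|EFF'|\le\rho(l)^k\|F\|_2\|F'\|_2$.*

*(b) Let $Y_b$ be functions of degree at least $k\ge1$ of groups of columns at mutual distance at least $l$. With $\varrho=\rho(l)^k$,*
$$\frac{1-\varrho}{1+\varrho}\sum EY_b^2\le E\Big(\sum Y_b\Big)^2\le\frac{1+\varrho}{1-\varrho}\sum EY_b^2.$$

*(c) For centered functions $Y_j$ of distinct columns and $1\le q\le2$,*
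$$P\Big(\Big|\sum Y_j\Big|>x\Big)\le Cx^{-q}\sum E|Y_j|^q,\qquad E\Big(\sum Y_j\Big)^4\le C\sum EY_j^4+C\Big(\sum EY_j^2\Big)^2.$$

*Proof.* Part (a) is tensorization of maximal correlation (Witsenhausen, 1975). The Hoeffding decomposition over rows gives $EFF'=\sum_{|I|\ge k}EF_IF'_I$. Norms of tensor products multiply, so the $I$th term is bounded by $\rho(l)^{|I|}\|F_I\|_2\|F_I'\|_2$. Apply Cauchy–Schwarz.

For (b) we follow Bradley (1992). Split the sum into two parts $F,F'$. By (a), $E(F\pm F')^2$ lies between $1-\varrho$ and $1+\varrho$ times $EF^2+EF'^2$. The average of $E(F-F')^2$ over all splits is $\sum EY_b^2$.

For the first inequality in (c), split $Y_j$ according to whether $|Y_j|\le x$ and center both pieces. Apply (b) and Chebyshev's inequality to the small pieces, and Markov's inequality to the others. The second inequality is Theorem 2.1 of Utev and Peligrad (2003). It requires the maximal correlation between disjoint subfamilies to be at most $\rho_0<1$, which follows from (a). ∎

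In particular, $\sigma_a$ is bounded away from $0$ and $\infty$, and $|\sigma_a^2-1|\le C\rho_0^a$.

**Lemma A.2.** *Suppose $H_0$ and Assumption 2.1 hold. Let $1/p\le\eta\le1$, $0<u\le1/2$ and $\rho(g)^k\le\eta$, where $k\ge1$. For each $j$, let $Y_j\in\mathbb R^d$ be a centered function of column $j$. Suppose each component $Y$ of $Y_j$ satisfies*
$$EY^2\le1,\qquad E|Y|^{2+2u}\le\eta p^u,$$
*and is within $\eta$ in $L^2$ of a function of column $j$ of degree at least $k$. Put $S=p^{-1/2}\sum Y_j$, $\Sigma=\operatorname{Cov}S$, $Z\sim N(0,\Sigma)$ and $J=1\{M\le y\}$. If $f$ and its partial derivatives up to order three are bounded by one, then*
$$|Ef(S)J-Ef(Z)\,EJ|\le Cd^3\eta^{1/14}.$$

*Proof.* Let $B=\lfloor\eta^{-1/2}\rfloor\le\sqrt p$ and $\lambda=pP(|V_1|>y)$. The number of exceedances has mean $\lambda$ and variance at most $C\lambda$, so $EJ\le C/\lambda$. We may therefore assume $\lambda\le B^{1/7}$.

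Truncate each component at $\eta^{1/4}\sqrt p$ and recenter it. This changes it by at most $\eta^{3/8}$ in $L^2$. Cut the coordinates into $B$ intervals of nearly equal length and delete the last $g$ indices of each. For the $b$th remaining block, let $S_b$ be $p^{-1/2}$ times the sum of the truncated vectors, and let $J_b$ indicate that the block has no exceedance. Put $S'=\sum S_b$ and $J'=\prod J_b$. Since $Bg/p\le2p^{-1/3}$, Lemma A.1 gives, componentwise,
$$\|S-S'\|_2+E|J-J'|\le CB^{-1/4},\qquad\|S_b\|_4\le CB^{-1/2}.\tag{A.2}$$
Each component of $S_b$ is within $C\eta^{3/8}B^{-1/2}$ of a function of block $b$ of degree at least $k$. Hence, for every function $F$ of the other blocks, componentwise,
$$|ES_bF|\le C\eta^{3/8}B^{-1/2}\|F\|_2\le CB^{-5/4}\|F\|_2.\tag{A.3}$$

By (A.2) and (A.3), each entry of $\sum_bS_bS_b^\top-\Sigma$ has mean $O(B^{-1/4})$. By Lemma A.1(b) and (A.2), its variance is $O(1/B)$. So its $L^1$ norm is $O(B^{-1/4})$.

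Take $Z$ independent of the data and put $U=tS'+\sqrt{1-t^2}Z$. Gaussian integration by parts and Taylor's formula give
$$\frac d{dt}EJ'f(U)=\sum_bEJ'S_b^\top\nabla f(U-tS_b)+tEJ'\Big\langle\sum_bS_bS_b^\top-\Sigma,\nabla^2f(U)\Big\rangle+O(d^3B^{-1/2}).$$
The second term is $O(d^2B^{-1/4})$. In the $b$th summand of the first term, replace $J'$ by $\prod_{b'\ne b}J_{b'}$. By Hölder's inequality the total cost is at most $CdB^{1/2}(\lambda/B)^{3/4}\le CdB^{-1/7}$. What remains is $O(dB^{-1/4})$ by (A.3). Integrate over $0\le t\le1$ and use (A.2). ∎

For $d=1$ and variance bounded below, smoothing the indicator of a half-line turns this into a bound $C\eta^{1/56}$ for distribution functions.

#### Proof of Theorem 2.1 (i)

We may assume that $p$ is large. Drop the column index and suppose first that $a<n$. Write $K=K_a$, $v=\sum\gamma_i(1-\gamma_i)\le a$ and $b_i=2\sqrt{\gamma_i(1-\gamma_i)}$. The ratio $D(y)/y^2$ increases from $1/2$ to $\log2$ on $(0,1]$. Therefore
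$$K(x)/x^2\text{ is increasing and lies in }[2v,3v].\tag{A.4}$$

Let $P_k=t^{2k}c_k^2/\prod_i(1+t^2w_i^2)$, with $P_k=0$ outside $0\le k\le n$. This is the law of a sum of independent Bernoulli$(\gamma_i)$ variables. Its mean $a$ is an integer, so $a$ is a mode (Darroch, 1964). Platonov's local limit theorem (see Pitman, 1997) states that
$$\sup_k\big|\sqrt vP_k-\Phi'\big((k-a)/\sqrt v\big)\big|\le C/\sqrt v.$$
These facts and Chebyshev's inequality give
$$P_a\ge\frac c{\sqrt{1+v}},\qquad0\le1-\frac{P_{a+l}}{P_a}\le C\Big(\frac1{\sqrt v}+\frac{l^2}v\Big).\tag{A.5}$$

Consider the generating function on the circle of radius $t$:
$$\Psi_\phi=\frac{G(te^{\mathrm i\phi})}{\prod_i(1+t^2w_i^2)^{1/2}}=\sum_k\sqrt{P_k}\,e^{\mathrm ik\phi}h_k,\qquad h_a=\frac1{2\pi\sqrt{P_a}}\int_{-\pi}^\pi\Psi_\phi e^{-\mathrm ia\phi}d\phi.\tag{A.6}$$
The key point is that
$$|\Psi_\phi|^2=\prod_i(1+b_i\xi_i\cos\phi)$$
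is a likelihood ratio with relative entropy $K(|\cos\phi|)$.

For $0\le z\le2$ and $|u|\le1/2$ we have $z^{1+u}\log^2z\le C(z-1)^2$. Taylor's formula in $u$ thus gives $E(1+y\xi_1)^{1+u}\le1+(u+C_0u^2)D(y)$, with a universal $C_0\ge1$. Hence
$$E|\Psi_\phi|^{2+2u}\le\exp\{(u+C_0u^2)K(|\cos\phi|)\},\qquad|u|\le1/2.\tag{A.7}$$

**Case 1: $K(1)\le L-L^{2/3}$.** Here $v\le L/2$. Take $u=L^{-1/3}/(2C_0)$. Minkowski's inequality and (A.5)–(A.7) give
$$E|h_a|^{2+2u}\le CLp^ue^{-cL^{1/3}}.\tag{A.8}$$
This also holds for $a=n$, where $|h_n|=1$. Lemma A.2 with $k=a$ proves the claim.

**Case 2: $K(1)>L-L^{2/3}$.** Let $\omega=\arcsin x_a$, so that $s_a^2=2\omega/\pi$. By (A.4),
$$a\ge v\ge L/4,\qquad cL\le\omega^2v\le CL.$$
Let $\epsilon=L^{-1/5}$. Let $d(\phi)$ be the distance from $\phi$ to $\{\pm\pi/2\}$, so that $|\cos\phi|=\sin d(\phi)$. Split the circle into
$$E_1=\{d\le(1-\epsilon)\omega\},\qquad E_3=\{d>(1+\epsilon)\omega\},$$
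and the remainder $E_2$. Restricting the integral in (A.6) to $E_m$ gives the real random variable
$$h^{(m)}=\sum_k\sqrt{P_k/P_a}\,\chi_m(k-a)h_k,\qquad\chi_m(l)=\frac1{2\pi}\int_{E_m}e^{\mathrm il\phi}d\phi.\tag{A.9}$$
Put $Y^{(m)}=(h^{(m)}-Eh^{(m)})/s_a$ and $S^{(m)}=p^{-1/2}\sum_jY_j^{(m)}$. Then $T_a/s_a=S^{(1)}+S^{(2)}+S^{(3)}$.

We use the elementary bound $\sin((1-\epsilon)x)\le(1-c\epsilon^2)\sin x$ for $0\le x\le\pi/2$, and the estimate $\omega/(s_a\sqrt{P_a})\le CL^{1/4}$. Set $u=c_1\epsilon^2$, with $c_1$ a sufficiently small universal constant.

*The outer arcs.* If $E_3$ is nonempty, then $K(x_a)=L$. On $E_3$ the ratio $y=|\cos\phi|/x_a$ is at least $1+c\epsilon^2$, and $K(|\cos\phi|)\ge Ly^2$ by (A.4). With $q=2-2u$, inequality (A.7) gives
$$\|\Psi_\phi\|_q\le p^{-u/q}\exp(-c\epsilon^4Ly^2).$$
Since $y\ge\max\{1,2d(\phi)/(\pi\omega)\}$, the integral of this bound over $E_3$ is at most $C\omega p^{-u/q}e^{-cL^{1/5}}$. Thus $E|Y^{(3)}|^q\le CLp^{-u}e^{-cL^{1/5}}$. By Lemma A.1(c),
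$$P(|S^{(3)}|>1/L)\le CL^3e^{-cL^{1/5}}.$$

*The middle arcs.* Since $P_k\le P_a$, Parseval's identity gives $E(Y^{(2)})^2\le|E_2|/(2\pi s_a^2)\le2\epsilon$. Hence $P(|S^{(2)}|>\epsilon^{1/3})\le C\epsilon^{1/3}$.

*The inner arcs.* On $E_1$ we have $K(|\cos\phi|)\le(1-c\epsilon^2)L$. By (A.7) and Minkowski's inequality,
$$E|Y^{(1)}|^{2+2u}\le CLp^ue^{-cL^{1/5}}.$$
Also $\sum_l\chi_1(l)^2=(1-\epsilon)s_a^2$ and $|\chi_1(l)|\le1/|l|$. So (A.5) yields
$$\sum_l\chi_1(l)^2\Big(1-\frac{P_{a+l}}{P_a}\Big)\le\frac C{\sqrt v}+C\sum_{l\ne0}\min\{l^{-2},v^{-1}\}\le\frac C{\sqrt v}\le\frac{Cs_a^2}{\sqrt L}.\tag{A.10}$$
The terms of $h^{(1)}$ with $k<a/2$, including the mean, have squared norm at most $C/a\le Cs_a^2/L$.

It follows that $1-C\epsilon\le E(Y^{(1)})^2\le1$, and that $Y^{(1)}$ is within $CL^{-1/2}$ of a function of degree at least $a/2\ge L/8$. Lemma A.1(b) gives $\operatorname{Var}S^{(1)}=1+O(\epsilon)$. Lemma A.2 applies to $S^{(1)}$ with $\eta=CL^{-1/2}$. Since $\sigma_a=1+O(\rho_0^{L/4})$, the three estimates together prove (i). ∎

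#### Proof of Theorem 2.1 (ii)

We are in Case 2, and $n-a\ge v\to\infty$. Represent $h_{a+2l}$ with the same radius and the same arcs. Since $P_{a+2l}/P_a\to1$, all the preceding estimates remain valid. By Parseval's identity, (A.10) and Cauchy–Schwarz, the two inner parts have covariance $\chi_1(2l)+o(s_a^2)$, where
$$\chi_1(2l)=(-1)^l\frac{\sin\{2l(1-\epsilon)\omega\}}{\pi l}.$$
Apply Lemma A.1(b) to their sum and difference, and then Lemma A.2 with $d=2$. ∎

### Appendix B: Proof of Theorem 2.2

By (A.1), the vector $(T_a)_{a\in\mathcal A}$ has diagonal covariance. By (A.8) and Assumption 2.2, Lemma A.2 applies with $d\le L^2$ and with $\eta=O(L^{-k})$ for every $k$. Smoothing each coordinate at scale $L^{-3}$ proves the theorem with $\sigma_a$ in place of $\hat\sigma_a$.

Since $\max_{\mathcal A}|T_a|=O_P(L)$, it remains to show that $\max_{\mathcal A}|\hat\sigma_a^2-\sigma_a^2|=O_P(L^{-k})$ for every $k$.

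Each summand in (2.5) is the average of $h_{aj}h_{ak}$ over all sign changes of the rows. It has mean $Eh_{aj}h_{ak}$ and, by Cauchy–Schwarz, modulus at most one. Deleting the last $g$ indices of each block and using Lemma A.1(b) gives
$$|E\hat\sigma_a^2-\sigma_a^2|\le C\{g^{-1/2}+\rho(g)^a\}.$$
Each block contributes a number in $[0,g^4/p]$ to $\hat\sigma_a^2$. So $\operatorname{Var}\hat\sigma_a^2\le C(g^4/p)E\hat\sigma_a^2\le Cp^{-1/3}$. A union bound finishes the proof. The last assertion follows from $|\sigma_a^2-1|\le C\rho_0^a$. ∎

### Appendix C: Proof of Theorem 2.3

Let $\mathcal S$ be the support, $\theta=\sqrt{2rL}$ and $\theta_j=\theta\operatorname{sgn}\mu_j$. We use three facts, stated in a form that also serves for two samples. First, uniformly in $k\le L$,
$$c_k=e^{o(L)}/\sqrt{k!}.\tag{C.1}$$
Second, for fixed $C$ there are $\eta_p\to0$ and $\Delta_j\ge0$, with $E\Delta_j^3=O(p^{-k})$ for every $k$, such that for $|z|\le C\sqrt L$,
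$$\begin{aligned}|G_j(z)|&\le\exp\{\operatorname{Re}(zV_j-z^2/2)+\eta_p(L+\sqrt L|V_j|)\}+\Delta_j,\\ G_j(z)&\ge\exp\{zV_j-z^2/2-\eta_p(L+\sqrt L|V_j|)\}-\Delta_j\quad(z\text{ real}).\end{aligned}\tag{C.2}$$
Third, uniformly in $|y|\le C\sqrt L$,
$$\log Ee^{yV_j}=y\theta_j+y^2/2+o(L).\tag{C.3}$$

Since $w_i^2\le3/n$, we have $(1-3k/n)^k\le k!c_k^2\le1$, which gives (C.1). Expanding the logarithm of (2.2) gives (C.2) with $\Delta_j=0$.

For (C.3), note that $V_j$ is proportional to $\sum_{i\le k}\operatorname{sgn}(X_{ij}+X_{kj})$. Its Hoeffding decomposition is
$$V_j=EV_j+V'+n^{-3/2}V''+O(n^{-1/2}).$$
Here $EV_j=\theta_j+o(\sqrt L)$, because $f*f$ is continuous with value $\int f^2$ at zero. The term $V'$ is a sum of independent centered variables bounded by $C/\sqrt n$, with total variance tending to one. So $\log Ee^{yV'}=y^2/2+o(L)$. The term $V''$ is a degenerate second order U-sum with bounded kernel. Such sums, in one or two samples of size $O(n)$, satisfy $Ee^{c|V''|/n}\le C$ (Giné et al., 2000, Section 3). Since $y/\sqrt n\to0$, Hölder's inequality, applied in both directions, proves (C.3).

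By (C.3) and the Gärtner–Ellis theorem, $y_p\sim\sqrt{2L}$ and
$$P(|V_j|\ge x\sqrt{2L})=p^{-(x-\sqrt r)_+^2+o(1)}\qquad(j\in\mathcal S,\ x\ge0).\tag{C.4}$$
By Lemma A.1(b), an exceedance count has variance at most $C$ times its mean. So, with probability tending to one, some signal column exceeds $y_p$ if $r>r_{\max}$, and none does if $r<r_{\max}$.

Compare the data with the null data having the same noise. Changing $|\mathcal S|$ columns changes $\hat\sigma_a^2$ by at most $4|\mathcal S|g^2/p=O(p^{-1/6})$. Under the null, these columns contribute $O_P(p^{-c})$ to every $T_a$, $a\in\mathcal A$. By Theorem 2.2, it therefore suffices to study
$$T_a^{\mathcal S}=p^{-1/2}\sum_{j\in\mathcal S}h_{aj}.$$

Let $j\in\mathcal S$, $0<R\le\theta$ and $x=|\cos\phi|$. By (C.2) and (C.3),
$$E|G_j(Re^{\mathrm i\phi})|\le\exp\{R\theta x+R^2(1-x^2)/2+o(L)\}\le e^{R\theta+o(L)}.$$
Cauchy's formula then bounds every coefficient:
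$$E\big|[z^k]G_j\big|\le R^{-k}e^{R\theta+o(L)}.\tag{C.5}$$
Put $\psi(u)=\frac u2\{1+\log(2r/u)\}$ and $\psi(0)=0$. This function increases on $[0,2r]$.

#### Proof of Theorem 2.3 (i)

We may assume $r_\kappa<r\le r_{\max}$. Then $\beta<3/4$, $r<1/4$ and $\psi(\min\{\kappa,2r\})>\beta-1/2$. Choose $u<\min\{\kappa,2r\}$ with $\psi(u)>\beta-1/2$, and put $\tau=uL/\theta$.

By (C.4), the expected number of signal columns with $|V_j|\ge\theta+\tau$ is $|\mathcal S|e^{-\tau^2/2+o(L)}$. It diverges because $\tau^2/2<rL<(1-\beta)L$, so the count is asymptotic to its mean. The lower bound in (C.2) now gives, with probability tending to one,
$$\sum_{j\in\mathcal S}\frac{G_j(\tau)+G_j(-\tau)}2\ge|\mathcal S|e^{\tau\theta-o(L)}=|\mathcal S|p^{u-o(1)}.$$

Expand the left side in powers of $\tau$, and fix a small $\epsilon>0$. Apply (C.5) with $R=(1\pm\epsilon)\tau$. Since $x-x\log x<1$ for $x\ne1$, the powers with $|k-uL|>\epsilon uL$ contribute at most $|\mathcal S|p^{u-c(\epsilon)}$ in $L^1$. Hence, with probability tending to one, some even $k$ with $|k-uL|\le\epsilon uL$ satisfies
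$$c_k\tau^k\sum_{j\in\mathcal S}h_{kj}\ge|\mathcal S|p^{u-o(1)}.$$
This $k$ belongs to $\mathcal A$, and $c_k\tau^k=p^{u-\psi(u)+O(\epsilon)}$ by (C.1). Thus $T_k^{\mathcal S}\ge p^{1/2-\beta+\psi(u)-O(\epsilon)}$. For small $\epsilon$ this is a positive power of $p$, and the test rejects. ∎

#### Proof of Theorem 2.3 (ii)

Since $r<r_{\max}$, no signal column exceeds $y_p$, with probability tending to one. We show that $\max_{\mathcal A}|T_a^{\mathcal S}|=O_P(p^{-c})$.

Suppose first that $r<r_{1/2}$. On $\{|V_j|\le y_p\}$, Cauchy's formula at radius $\sqrt a$ and (C.1)–(C.2) give
$$|h_{aj}|\le e^{o(L)}\Big(\max_xe^{\sqrt axV_j-ax^2}+\Delta_j\Big)\le e^{o(L)}(e^{V_j^2/4}+\Delta_j).$$
By (C.4), $E[e^{V_j^2/4};|V_j|\le y_p]\le p^{m(r)+o(1)}$, where
$$m(r)=\max_{0\le x\le1}\{x^2/2-(x-\sqrt r)_+^2\}.$$
This equals $r$ for $r\le1/4$, and $1/2-(1-\sqrt r)^2$ for $1/4<r<1$. In either case $r<r_{1/2}$ gives $m(r)<\beta-1/2$. Markov's inequality proves the claim.

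Otherwise $r_{1/2}\le r<r_\kappa$. Then $(1+\kappa)/2<\beta<3/4$, $2r>\kappa$ and $\psi(\kappa)<\beta-1/2$. Taking $R=a/\theta$ in (C.5) gives
$$E|h_{aj}|\le p^{\psi(a/L)+o(1)}\le p^{\psi(\kappa)+o(1)}\qquad(a\in\mathcal A).$$
Markov's inequality again applies. ∎

#### Proof of Theorem 2.3 (iii)

Put one positive signal uniformly at random in each of $|\mathcal S|$ disjoint groups of $\lfloor p/|\mathcal S|\rfloor$ coordinates. Let $\Lambda$ be the likelihood ratio of one column and $\bar\Lambda$ its average over a group. For $1<q\le2$ we have $(\sqrt x-1)^2\le|x-1|^q$. The von Bahr–Esseen inequality bounds the squared Hellinger distance between this mixture and the null by
$$|\mathcal S|\,E_0|\bar\Lambda-1|^q\le Cp^{1-\beta q}E_0\Lambda^q.\tag{C.6}$$
The logistic Fisher information equals $12(\int f^2)^2$, so a Taylor expansion gives $E_0\Lambda^q=p^{rq(q-1)+o(1)}$. For $r<r_{1/2}$, the choice $q=\min\{2,r^{-1/2}\}$ makes (C.6) tend to zero. ∎

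### Appendix D: Proof of Theorem 2.4

By symmetry, single column calculations may assume a positive shift. The signs of a signal column then have likelihood ratio $\Lambda=\prod_i\ell(\xi_i)$, where $\ell(\xi)=1+\delta\xi$. Tilting the uniform law by $\ell^2$ gives mean $\delta_*$. The reduction to $T_a^{\mathcal S}$ in Appendix C still applies.

**(i)** Suppose $D(\delta_*)<\lambda$. Let $a$ be an even integer nearest to $n\delta^2/(1+\delta^2)$. Then $K_a(1)/n\to D(\delta_*)$, so $a\in\mathcal A$. Also
$$Eh_{aj}=\binom na^{1/2}\delta^a=(1+\delta^2)^{n/2}e^{o(n)}.$$
Thus $ET_a^{\mathcal S}=e^{nQ/2+o(n)}$.

For $1\le q<2$, Hölder's inequality and $E_0h_{aj}^2=1$ give $E|h_{aj}|^q\le e^{nF(q)}$, where $F(q)=\log\|\ell\|_{2/(2-q)}$. Direct calculation gives $F(1)=\frac12\log(1+\delta^2)$ and $F'(1)=\frac12D(\delta_*)$. By Lemma A.1(c),
$$P(T_a^{\mathcal S}<\tfrac12ET_a^{\mathcal S})\le\exp\big[n\{F(q)-qF(1)-(q-1)(1-\beta)\lambda+o(1)\}\big].$$
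Apart from the $o(1)$, the expression in braces vanishes at $q=1$. Its derivative there is $\{D(\delta_*)-\lambda-Q\}/2<0$. Taking $q$ slightly above one proves consistency.

Suppose $D(\delta_*)\ge\lambda$, and let $x_*\in(0,\delta_*]$ solve $D(x_*)=\lambda$. By Cramér's theorem, $y_p/\sqrt n\to x_*$, and the expected number of signal columns exceeding $y_p$ is $e^{nQ+o(n)}$. By Lemma A.1(b), the maximum rejects with probability tending to one.

**(ii)** Let $f$ be proportional to $\{(1-\delta)/(1+\delta)\}^{|k|}$ on $(2k-1,2k+1)$, for $k\in\mathbb Z$. It is symmetric and gives mass $\delta$ to $(-1,1)$. Give signal coordinates the density $f(x-1)$, and all other coordinates the symmetric density $\{f(x-1)+f(x+1)\}/2$. The ratio of these densities is $1+\delta\operatorname{sgn}x$. So $\Lambda$ is the likelihood ratio of the whole column.

By (C.6), it suffices to find $q\in(1,2]$ with
$$(1-\beta q)\lambda+\log E_0\ell^q<0.$$
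If $D(\delta_*)<\lambda$, take $q=2$; the left side is $Q$. Otherwise $Q<0$ forces $\delta<x_*\le\delta_*$, and we choose $q$ so that tilting by $\ell^q$ gives mean $x_*$. Then $\log E_0\ell^q=q\{\lambda-D(x_*\|\delta)\}-\lambda$, and the left side is $qQ$. ∎

### Appendix E: Proof of Theorem 2.5

*Degree and orthogonality.* Fewer than $a$ rows cannot meet all $a$ pairs of a product in (2.8). Swapping the two rows of an untouched pair changes the sign of the product. It preserves the null law and the ranks of all other rows. This proves the degree assertion in (A.1). For $a'<a$, each monomial of $U_{a'k}$ involves the ranks of only $a'$ rows, so the same swap proves orthogonality.

*The generating function.* Let $\Gamma,\Gamma'$ be independent gamma variables with shapes $n+1$ and $m+1$. Put $\zeta=\sqrt\nu z$ and
$$G_j(z)=E_{\Gamma,\Gamma'}\prod_{i=1}^n\Big(1+\frac{\zeta x_i}\Gamma\Big)\prod_{k=1}^m\Big(1-\frac{\zeta y_k}{\Gamma'}\Big).\tag{E.1}$$
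Since $E\Gamma^{-l}=1/(n)_l$, the coefficient of $z^a$, for $a\le\min\{n,m\}$, is $\nu^{a/2}U_{aj}/a!$. Define $c_a$ by writing this coefficient as $c_ah_{aj}$.

*Verification of (C.1).* Draw $a$ pairs of pooled scores without replacement, and let $\bar v_a$ be the expected product of their half squared differences. Then
$$c_a^2=\nu^a\bar v_a\sum_{l+l'=a}\frac1{l!\,l'!\,(n)_l(m)_{l'}}.\tag{E.2}$$
To see this, replace the scores by independent, identically distributed variables of variance $v$. The permutation average of $\nu^aU_{aj}^2/a!^2$ and the right side of (E.2) are symmetric polynomials in these variables. Both have expectation equal to the right side with $v^a$ in place of $\bar v_a$. They coincide by completeness of the order statistics.

After $O(a)$ scores are removed, the remaining ones have sample variance $1+O(a/N)$. Drawing the pairs successively gives $\bar v_a=e^{O(a^2/N)}$ for $a\le L$. Likewise $(n)_l=n^le^{O(a^2/N)}$, and similarly for $m$. Since $L^2/N=o(L)$, (C.1) follows.

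*Verification of (C.2).* Choose $\epsilon\to0$ so slowly that $\epsilon^2N/\sqrt{NL}\to\infty$ and the two marginal distribution functions differ by at most $\epsilon$. The scores are bounded by $2$, and for every Borel set $B$,
$$E[(1+2|\zeta|/\Gamma)^n;\Gamma\in B]\le e^{2|\zeta|}P(\Gamma-2|\zeta|\in B).$$
Since $|\zeta|=O(\sqrt{NL})$, we have $|G_j(z)|\le e^{C\sqrt{NL}}$. The same bound shows that the region where $|\Gamma/n-1|$ or $|\Gamma'/m-1|$ exceeds $\epsilon$ contributes at most $e^{-c\epsilon^2N}$ to (E.1).

By the Dvoretzky–Kiefer–Wolfowitz inequality, the two empirical distribution functions differ by at most $3\epsilon$, outside an event $\Omega_j$ of probability at most $4e^{-c\epsilon^2N}$. Off $\Omega_j$, both $n^{-1}\sum x_i^2$ and $m^{-1}\sum y_k^2$ equal $1+O(\epsilon)$. Also $\sum x_i=-\sum y_k=\sqrt\nu V_j$. On the remaining region, the logarithm of the product in (E.1) is therefore
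$$zV_j\{1+O(\epsilon)\}-\tfrac12z^2\{1+O(\epsilon)\}+O(L^{3/2}N^{-1/2}).$$
This proves (C.2) with $\Delta_j=e^{C\sqrt{NL}}(e^{-c\epsilon^2N}+1_{\Omega_j})$.

*Completion of the proof.* The argument for (C.3) applies to the two sample Hoeffding decomposition. Its linear part again has variance tending to one, and $EV_j\sim\sqrt{12\nu}\,\mu_j\int f^2$.

Fix $\kappa'<1/2$ with $\max\mathcal A\le\kappa'L$ for large $p$. Choose $q=2+2u\in(2,3]$ with $q\kappa'<1$. Cauchy's formula at radius $\sqrt a$ and (C.1)–(C.3) give
$$\|h_{aj}\|_q\le\max_{|x|\le1}\exp\{(q/2-1)ax^2+o(L)\}=e^{ua+o(L)}$$
under $H_0$. Hence $E|h_{aj}|^q\le p^{u-c}$, which replaces (A.8).

Appendix B now applies with permutations in place of sign changes. The proofs of Theorem 2.3(i) and (ii) used only Lemma A.1, the results of Appendix B and (C.1)–(C.3), so they apply as well. ∎

## References

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

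Ben Arous, G., Bogachev, L. and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bradley, R. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5, 355–373.

Cai, T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76, 349–372.

Cai, T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60, 2217–2232.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Darroch, J. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1317–1321.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

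Feng, L., Jiang, T., Li, X. and Liu, B. (2022). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. arXiv:2205.01638.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 154–181.

Hsing, T. (1995). A note on the asymptotic independence of the sum and maximum of strongly mixing stationary random variables. *Ann. Probab.* 23, 938–947.

Ingster, Yu. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Kabluchko, Z. and Klimovsky, A. (2014). Complex random energy model: zeros and fluctuations. *Probab. Theory Related Fields* 158, 159–196.

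Mukherjee, R., Pillai, N. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *Ann. Statist.* 43, 352–381.

Ouyang, Y., Liu, J., Tong, T. and Xu, W. (2022). A rank-based high-dimensional test for equality of mean vectors. *Comput. Statist. Data Anal.* 173, 107495.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory A* 77, 279–303.

Shu, H. and Zhu, T. (2026). Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. arXiv:2612.46431.

Stoepker, I., Castro, R. and Arias-Castro, E. (2023). Sparse anomaly detection across referentials: a rank-based higher criticism approach. arXiv:2312.04924.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Utev, S. and Peligrad, M. (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.* 16, 101–115.

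Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.

Xu, G., Lin, L., Wei, P. and Pan, W. (2016). An adaptive two-sample test for high-dimensional means. *Biometrika* 103, 609–624.

Zhang, Y. and Feng, L. (2024). Adaptive rank-based tests for high dimensional mean problems. arXiv:2401.00255.

Zhang, Y., Wang, R. and Shao, X. (2025). Adaptive testing for high-dimensional data. *J. Amer. Statist. Assoc.*

Zhao, P., Zhang, X. and Feng, L. (2026). Higher-order aggregation of spatial medians for high-dimensional location testing. arXiv:2612.31827.
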